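\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{\textbf{The Logarithmic Threshold for Weak Convergence of Dynamic String-Averaging Projection Methods with Growing Strings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic string-averaging projection methods for finitely many intersecting closed convex sets in Hilbert space, without any regularity assumption. Suppose that every iteration uses every set, that the weights are bounded away from zero, and that the strings of iteration $k$ have length $O((\log k)^{\alpha})$. We prove that weak convergence is guaranteed for all such problems if and only if $\alpha\leq1$. For $\alpha\leq1$ it persists under bounded perturbations. For each $\alpha>1$ we construct a counterexample in $\ell^{2}$, in which the number of sets depends on $\alpha$. If the lengths are unrestricted, four sets suffice. This gives a negative answer to the question whether the Amemiya--Ando theorem on weak convergence of unrestricted products of projections extends from subspaces to convex sets. For three sets the answer is known to be positive.
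\end{abstract}

\textbf{2020 Mathematics Subject Classification (MSC)}: 47H09, 47J25, 65K10, 90C25

\section{Introduction}

Let $C_{1},\dots,C_{m}$ be closed convex subsets of a real Hilbert space $H$ such that
\[
C:=\cap_{i=1}^{m}C_{i}\neq\emptyset .
\]
The \textit{convex feasibility problem} asks for a point of $C$. \textit{String-averaging projection} methods \cite{ceh01} project successively along several strings of sets and then average the end-points. Censor and Zaslavski \cite{cz13} allowed the strings and the weights to change at every iteration, and called the resulting methods \textit{dynamic} (DSAP). They proved norm convergence and bounded perturbation resilience under three hypotheses: the sets are boundedly regular, the weights are bounded away from zero, and the lengths of the strings are bounded.

Without the first hypothesis norm convergence can fail, even for two sets \cite{hundal}, but weak convergence remains \cite{rz16,brz18}. Recent work on dynamic strings treats infinitely many operators \cite{bc26}, boundedness of the iterates \cite{rc26} and remotest-set controls \cite{cnr26}. Our subject is the third hypothesis. How fast may the strings grow before weak convergence is lost, if it can be lost at all?

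The second half of this question is an old problem. With one string per iteration and no bound on its length, DSAP is an \textit{unrestricted product} of projections, in which each set is used infinitely often. Such products converge in finite dimensions \cite{ac89,tseng}. For subspaces they converge weakly, by the theorem of Amemiya and Ando \cite{aa65}, although not always in norm \cite{km14,kp17}. For convex sets weak convergence is known when $m\leq3$ and under additional assumptions on the sets; see Bruck \cite{bruck} and Dye and Reich \cite{dr92}. The general case is recorded as open by Borodin and Kopeck\'{a} \cite{bk22}, and we know of no later solution. For \textit{quasi-cyclic} orders, whose cycle lengths $q_{k}$ satisfy $\sum1/q_{k}=\infty$, it is known that exactly one weak cluster point lies in $C$ \cite{tseng,bb96}. This does not exclude other cluster points.

We prove the following, where every iteration is required to use every set.

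\begin{enumerate}
\item[(i)] For $m\geq2$ sets, weights bounded away from zero and lengths $O((\log k)^{\alpha})$ with $\alpha<m/(m-1)$, DSAP converges weakly to a point of $C$, also under bounded perturbations (Theorems \ref{thm:conv} and \ref{thm:pert}).

\item[(ii)] An unrestricted product of projections onto four intersecting closed convex sets in $\ell^{2}$ need not converge weakly (Theorem \ref{thm:four}).

\item[(iii)] For every $\alpha>1$, weak convergence can fail in $\ell^{2}$ with one string of length $O((\log k)^{\alpha})$ per iteration and a finite number of sets that depends on $\alpha$ (Theorem \ref{thm:log}).
\end{enumerate}

Thus $\alpha=1$ is the exact critical exponent for the class of all finite families. By (ii), the convergence theorem of Aharoni and Censor \cite{ac89} does not extend to Hilbert space, even with weak convergence as its conclusion. By (iii), quasi-cyclic orders do not guarantee weak convergence either.

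Several ingredients have antecedents. Using an earlier iterate as the reference point is an idea from last-iterate analysis \cite{sz13}. Driving a point along a curve by means of rapidly decreasing heights comes from Hundal \cite{hundal}, and the Gaussian curve appears in counterexamples of Bauschke and Tung \cite{bt26}. The recoding of labels in Lemma \ref{lem:recode} is modelled on color reduction in distributed computing \cite{linial}, and the loop in Lemma \ref{lem:delay} is a geometric phase \cite{berry}.

Section \ref{sect:method} describes the method and Section \ref{sect:conv} analyzes its convergence. The counterexamples are constructed in Sections \ref{sect:four} and \ref{sect:log}. Section \ref{sect:pert} treats perturbations.

\section{The dynamic string-averaging projection method with growing strings\label{sect:method}}

We use the terminology of \cite{cz13}. Let $P_{i}$ be the projection onto $C_{i}$. It is nonexpansive, and $\ip{x-P_{i}x}{z-P_{i}x}\leq0$ for all $z\in C_{i}$. Taking $z=P_{i}y$ gives, for all $x,y\in H$,
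\begin{equation}
\|P_{i}x-y\|^{2}\leq\|x-y\|^{2}-\|x-P_{i}x\|^{2}+2\|x-P_{i}x\|\,d(y,C_{i}).\label{eq:basic}
\end{equation}

A \textit{string} of \textit{length} $p$ is a vector $t=(t_{1},\dots,t_{p})$ with entries in $\{1,\dots,m\}$. We put $P[t]:=P_{t_{p}}\cdots P_{t_{1}}$. A finite set $\Omega$ of strings is \textit{fit} if each index occurs in some member of $\Omega$. Let $\mathcal{M}(\Delta,q)$ consist of the pairs $(\Omega,w)$ such that $\Omega$ is fit, its strings have length at most $q$, and the weights $w(t)\geq\Delta$, $t\in\Omega$, have sum one. Put
\[
P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t].
\]

Fix a nondecreasing sequence of positive integers $q_{k}$ and a nonincreasing sequence of numbers $\Delta_{k}\in(0,1]$. In \cite{cz13} both sequences are constant.

\begin{algorithm}
\label{alg}\textbf{The DSAP method with growing strings}

\textbf{Initialization}: take any $x^{0}\in H$.

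\textbf{Iterative step}: choose $(\Omega_{k},w_{k})\in\mathcal{M}(\Delta_{k},q_{k})$ and set $x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k})$.
\end{algorithm}

\section{Convergence analysis\label{sect:conv}}

\begin{theorem}
\label{thm:conv}Let $m\geq2$. There is a constant $A=A(m)\geq1$ such that, with $K_{k}:=Aq_{k}^{1-1/m}\Delta_{k}^{-1/2}$, every sequence generated by Algorithm \ref{alg} satisfies
\begin{equation}
\max_{i}d(x^{k},C_{i})\leq K_{k}\Big(1+\frac{k}{2K_{k}}\Big)^{-1/(16K_{k})}d(x^{0},C).\label{eq:rate}
\end{equation}
It converges weakly to a point of $C$ if
\begin{equation}
q_{k}^{1-1/m}\Delta_{k}^{-1/2}=o(\log k/\log\log k).\label{eq:growth}
\end{equation}
\end{theorem}

The proof uses two lemmas. The first improves on the Cauchy--Schwarz inequality when a long string involves few sets.

\begin{lemma}
\label{lem:disp}For each $m\geq1$ there is a constant $A_{m}$ with the following property. If $x_{0},\dots,x_{n}$ are obtained by successive projections onto at most $m$ different closed convex sets, and $E:=\sum_{j}\|x_{j}-x_{j-1}\|^{2}$, then
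\[
\|x_{n}-x_{0}\|^{2}\leq A_{m}^{2}\,n^{(m-1)/(m+1)}E.
\]
\end{lemma}

\begin{proof}
For $m=1$ take $A_{1}=1$. Let $m\geq2$, $s:=(m-2)/m$ and $B:=\lceil n^{1/(m+1)}\rceil$. Cut the steps into consecutive blocks, closing a block as soon as $m$ different sets have occurred in it. The last block may be incomplete. Let block $i$ have $n_{i}$ steps whose squared lengths sum to $E_{i}$, and let $D_{i}$ be the greatest distance from its initial point to any of its points. Apart from its last step, a block uses at most $m-1$ sets. By induction, $D_{i}\leq(A_{m-1}+1)(n_{i}^{s}E_{i})^{1/2}$. The Cauchy--Schwarz inequality and concavity give
\[
\sum_{i\leq B}D_{i}\leq D:=(A_{m-1}+1)(B^{1-s}n^{s}E)^{1/2}.
\]
If there are at most $B$ blocks, then $\|x_{n}-x_{0}\|\leq D$. Otherwise one of the first $B$ blocks has $D_{i}\leq D/B$. Its initial point $y$ is within $D/B$ of all the sets and within $D$ of $x_{0}$. Summing (\ref{eq:basic}) from $y$ onward gives $\|x_{n}-y\|^{2}\leq2(D/B)\sqrt{nE}$. In both cases $\|x_{n}-x_{0}\|\leq2D+\sqrt{nE}/B$. Both $B^{1-s}n^{s}$ and $n/B^{2}$ are at most $2n^{(m-1)/(m+1)}$.
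\end{proof}

\begin{lemma}
\label{lem:seq}Let $K\geq1$ and $b_{0},\dots,b_{n}\geq0$. Put $S_{i}:=\sum_{j\leq i}b_{j}$ and $E_{i}:=\sum_{j\leq i}b_{j}^{2}$. If $E_{i}\leq2Kb_{i}S_{i}$ for all $i$, then $b_{0}^{2}\leq(1+n/(2K))^{-1/(8K)}E_{n}$.
\end{lemma}

\begin{proof}
We may assume that $b_{0}>0$. Since $S_{i}^{2}-S_{i-1}^{2}\geq b_{i}S_{i}\geq b_{0}^{2}/(2K)$, we have $S_{n}^{2}\geq(1+n/(2K))S_{0}^{2}$. It therefore suffices to prove that $E_{i-1}/E_{i}\leq(S_{i-1}/S_{i})^{1/(4K)}$. Put $x:=b_{i}/S_{i}$. If $x\leq1/2$, then
\[
E_{i-1}/E_{i}\leq1-x/(2K)\leq e^{-x/(2K)}\leq(1-x)^{1/(4K)}.
\]
If $x>1/2$, then $b_{i}>S_{i-1}$. As $E_{i-1}\leq S_{i-1}^{2}$, we get $E_{i-1}/E_{i}\leq S_{i-1}^{2}/(S_{i-1}^{2}+b_{i}^{2})\leq S_{i-1}/S_{i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\phi[t](x)$ be the sum of the squared lengths of the projection steps that make up $P[t](x)$. Put
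\[
a_{k}^{2}:=\sum_{t\in\Omega_{k}}w_{k}(t)\phi[t](x^{k}),\qquad r(y):=\max_{i}d(y,C_{i}).
\]
Sum (\ref{eq:basic}) along each string and use convexity of the squared norm and the Cauchy--Schwarz inequality. For every $y\in H$ this gives
\begin{equation}
\|x^{j+1}-y\|^{2}\leq\|x^{j}-y\|^{2}-a_{j}^{2}+2q_{j}^{1/2}a_{j}\,r(y).\label{eq:iter}
\end{equation}
Taking $y\in C$ shows that the sequence is Fej\'{e}r monotone with respect to $C$ and that $\sum a_{j}^{2}\leq d(x^{0},C)^{2}$.

Each index $i$ occurs in a string of $\Omega_{k}$, and at most $m-1$ sets are used before its first occurrence. Lemma \ref{lem:disp} yields, with $A:=A_{m-1}+1$,
\begin{equation}
r(x^{k})\leq Aq_{k}^{1/2-1/m}\Delta_{k}^{-1/2}a_{k}.\label{eq:res}
\end{equation}
Fix $n$ and $k\leq n$. Sum (\ref{eq:iter}) over $k\leq j\leq n$ with $y=x^{k}$. By (\ref{eq:res}),
\[
\sum_{j=k}^{n}a_{j}^{2}\leq2K_{n}a_{k}\sum_{j=k}^{n}a_{j}.
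\]
So Lemma \ref{lem:seq} applies to $b_{i}:=a_{n-i}$. Since $r(x^{n})\leq K_{n}a_{n}$, it gives (\ref{eq:rate}).

Under (\ref{eq:growth}) the right-hand side of (\ref{eq:rate}) tends to zero, so all weak cluster points lie in $C$. A Fej\'{e}r monotone sequence with this property converges weakly \cite[Theorem 2.16]{bb96}.
\end{proof}

\section{Failure of weak convergence for four sets\label{sect:four}}

\begin{theorem}
\label{thm:four}There are four bounded closed convex subsets of $\ell^{2}$, all containing $0$, a point $x_{0}$, and a sequence $c(1),c(2),\dots$ taking each of the values $1,2,3,4$ infinitely often, such that the sequence $x_{j}=P_{c(j)}x_{j-1}$ does not converge weakly. The indices can be grouped into fit strings so that the resulting DSAP iterates do not converge weakly either.
\end{theorem}

We design an approximate orbit first and obtain the sets from it. All spaces below are separable, and the final one can be identified with $\ell^{2}$. A \textit{new} vector or space is one that is orthogonal to everything introduced before.

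\begin{definition}
A \texttt{step} is an ordered pair of points $(y^{-},y)$ together with a label. A \texttt{walk} is a sequence of steps, each starting at the end-point of the preceding one. In a countable family of steps, the \texttt{defect} of $(y^{-},y)$ is
\[
\sup_{y^{\prime}}\ \ip{y-y^{-}}{y-y^{\prime}},
\]
where $y^{\prime}$ ranges over $0$ and the end-points of all steps of the family that have the same label. The sum of all defects is the \texttt{total defect}.
\end{definition}

Defects are nonnegative, because $y^{\prime}=y$ is allowed.

\begin{lemma}
\label{lem:shadow}Let $y_{0},y_{1},\dots$ be a walk with labels $c(1),c(2),\dots$ and total defect $\kappa$. Let $C_{i}$ be the closed convex hull of $\{0\}\cup\{y_{j}\mid c(j)=i\}$. If $x_{0}=y_{0}$ and $x_{j}=P_{c(j)}x_{j-1}$, then $\|x_{j}-y_{j}\|^{2}\leq2\kappa$ for all $j$.
\end{lemma}

\begin{proof}
Put $h_{j}:=x_{j}-y_{j}$ and let $\kappa_{j}$ be the defect of step $j$. Both $x_{j}$ and $y_{j}$ lie in $C_{c(j)}$. Hence $\ip{x_{j-1}-x_{j}}{h_{j}}\geq0$ and $\ip{y_{j-1}-y_{j}}{h_{j}}\leq\kappa_{j}$. Subtraction gives $\ip{h_{j-1}-h_{j}}{h_{j}}\geq-\kappa_{j}$, so $\|h_{j}\|^{2}\leq\|h_{j-1}\|^{2}+2\kappa_{j}$.
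\end{proof}

The next lemma shows that, at the price of one extra label, only future points need to be considered.

\begin{lemma}
\label{lem:height}Let $\gamma_{1},\gamma_{2},\dots$ be continuously differentiable arcs of finite length in the ball $B(0,2)$, each with a label in $\mathbb{Z}_{3}$. Suppose that there are continuous functions $\kappa_{r}\geq0$ with
\begin{equation}
\ip{\dot{\gamma}_{r}(s)}{\gamma_{r}(s)-y^{\prime}}\leq\kappa_{r}(s)\label{eq:future}
\end{equation}
whenever $y^{\prime}$ is $0$, a later point of $\gamma_{r}$, or a point of a later arc with the same label. Let $\varepsilon>0$ and let $g$ be a new unit vector. Then each arc can be replaced by a finite walk in $B(0,3)$ with the same initial and final points, using one additional label $\ast$, so that the total defect of the whole family is at most $\varepsilon+\sum_{r}\int\kappa_{r}$.
\end{lemma}

\begin{proof}
After subdividing the arcs we may assume that their lengths $\lambda_{r}>0$ satisfy $2\sum\lambda_{r}^{2}\leq\varepsilon$. Put $h_{0}:=1$. Choose $n_{r}$ successively so large that $h_{r}:=4\lambda_{r}/(n_{r}h_{r-1})$ satisfies $h_{r}\leq h_{r-1}$ and $n_{r}h_{r}^{2}\leq\lambda_{r}^{2}$. Cut $\gamma_{r}$ into $n_{r}$ pieces of equal length. Replace a piece from $y^{-}$ to $y$ by a step from $y^{-}$ to $y+h_{r}g$, with the label of $\gamma_{r}$, and a step from $y+h_{r}g$ to $y$, with label $\ast$.

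The steps labelled $\ast$ have defect zero. For the other step of the piece we must bound
\[
\ip{y-y^{-}}{y-y^{\prime}}+h_{r}(h_{r}-h^{\prime}),
\]
where $y^{\prime}+h^{\prime}g$ is $0$ or an end-point with the same label. If it belongs to an earlier arc, the expression is at most $4\lambda_{r}/n_{r}+h_{r}^{2}-h_{r}h_{r-1}=h_{r}^{2}$. If it belongs to $\gamma_{r}$, the expression is at most $\lambda_{r}^{2}/n_{r}$. In the remaining cases, integration of (\ref{eq:future}) over the piece gives the bound $\int\kappa_{r}+\frac{1}{2}\|y-y^{-}\|^{2}+h_{r}^{2}$, with the integral taken over that piece. Summing over the pieces of $\gamma_{r}$ gives at most $\int\kappa_{r}+2\lambda_{r}^{2}$.
\end{proof}

We now build a polygon that the orbit will follow again and again. In $L^{2}(\mathbb{R})$, the functions $G_{t}(x):=(4/\pi)^{1/4}e^{-2(x-t)^{2}}$ satisfy $\ip{G_{s}}{G_{t}}=e^{-(s-t)^{2}}$. Put $p_{0}:=0$ and
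\[
p_{i}:=\exp\Big(-2\sum_{l>i}l^{-2}\Big)G_{1+1/2+\dots+1/i},\qquad i\geq1.
\]
Then $\|p_{1}\|>1/4$, the norms $\|p_{i}\|$ increase to $1$, and $p_{i}$ tends weakly to $0$. Moreover,
\begin{equation}
\ip{p_{i}-p_{i-1}}{p_{l}}>0\quad\text{for }l\geq\max\{1,i-1\}.\label{eq:base}
\end{equation}
For $l\geq i$ this follows from the monotonicity of the Gaussian, and for $l=i-1$ it amounts to $e^{2/i^{2}}e^{-1/i^{2}}>1$.

Let $V$ be the Hilbert sum of $L^{2}(\mathbb{R})$ and planes $F_{2},F_{3},\dots$. In $F_{i}$ choose three unit vectors $\nu_{i,c}$, $c\in\mathbb{Z}_{3}$, with sum zero. Then
\begin{equation}
\ip{\nu_{i,c}}{\nu_{i,l}+\nu_{i,l+1}}=1/2\quad\text{if }l\equiv c\text{ or }l\equiv c-1\pmod 3.\label{eq:tri}
\end{equation}
This is where three labels are needed: with two opposite vectors the left-hand side would vanish.

\begin{lemma}
\label{lem:spine}There are points $e_{0}=0,e_{1},e_{2},\dots$ in $V$, integers $0=L_{0}<L_{1}=1<L_{2}<\cdots$ and numbers $0<\theta_{i}\leq2^{-i}$ with the following properties.

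(i) The $L^{2}$-components of $e_{l}$, $L_{i-1}\leq l\leq L_{i}$, run in equal steps from $p_{i-1}$ to $p_{i}$, and $\|e_{L_{i}}-p_{i}\|\leq2^{-i}$.

(ii) The $F_{i}$-component of $e_{l}$ equals $\theta_{i}(\nu_{i,l}+\nu_{i,l+1})$ if $1\leq l<L_{i-1}$, and has norm at most $2^{-i}\theta_{i}$ if $l\geq L_{i-1}$.

(iii) $\ip{e_{j}-e_{j-1}}{e_{l}}\geq0$ whenever $l\equiv j$ or $l\equiv j-1\pmod 3$.
\end{lemma}

\begin{proof}
We work in stages. After stage $i$ there will be provisional points $e_{0},\dots,e_{L_{i}}=p_{i}$ for which the inequalities in (iii) with $l\geq1$ are strict. Stage $1$ sets $e_{1}:=p_{1}$.

At stage $i\geq2$, add $\theta_{i}(\nu_{i,l}+\nu_{i,l+1})$ to $e_{l}$ for $1\leq l<L_{i-1}$. This changes each of the finitely many old inner products by at most $2\theta_{i}^{2}$. Choose $\theta_{i}\leq2^{-i}$ so small that they remain positive. For a large integer $n$, put $L_{i}:=L_{i-1}+3n$, $\lambda:=2/(n\theta_{i})$ and
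\[
e_{j}:=e_{j-1}+\frac{p_{i}-p_{i-1}}{3n}+\lambda\nu_{i,j},\qquad L_{i-1}<j\leq L_{i}.
\]
Then $e_{L_{i}}=p_{i}$. Each new point is a point of $[p_{i-1},p_{i}]$ plus a vector of $F_{i}$ of norm at most $\lambda$. Three kinds of inner products remain to be checked. In the last two, $\mu>0$ comes from (\ref{eq:base}) and does not depend on $n$.

If $j>L_{i-1}$ and $1\leq l<L_{i-1}$, then (\ref{eq:tri}) gives the lower bound $\lambda\theta_{i}/2-2/(3n)=1/(3n)$. If $j>L_{i-1}$ and $l\geq L_{i-1}$, we have the lower bound $\mu/(3n)-\lambda^{2}$. If $j\leq L_{i-1}<l$, we have the lower bound $\mu-2\theta_{i}\lambda$. For large $n$ all three are positive and $\lambda\leq2^{-i}\theta_{i}$.

Each provisional point converges as $i\to\infty$, and the limits satisfy (i)--(iii).
\end{proof}

\begin{lemma}
\label{lem:exc}Let $0<\varepsilon<1$. There are a unit vector $u$, unit vectors $a_{n},b_{n}$ orthogonal to $u$, and finite walks $W_{n}$ in $B(0,3)$ from $a_{n}$ to $b_{n}$, $n\geq1$, such that:

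(i) each $W_{n}$ uses the same four labels and contains a \texttt{marked} point $y$ with $\ip{y}{u}>1/4$;

(ii) the total defect of the family of all their steps is at most $\varepsilon$.

\noindent We can require either that $b_{n}=a_{n+1}$ for all $n$, or that $a_{1},b_{1},a_{2},b_{2},\dots$ be orthonormal.
\end{lemma}

\begin{proof}
Put $u:=p_{1}/\|p_{1}\|$ and $\varepsilon_{n}:=2^{-n}\varepsilon/40$. Choose $2\leq i_{1}<i_{2}<\cdots$ increasing so rapidly that
\begin{equation}
2^{-i_{n}}+1-\|p_{i_{n}}\|\leq\varepsilon_{n},\qquad\sup_{l\geq i_{n+1}-1}\ip{p_{i_{n}}}{p_{l}}+2^{1-i_{n+1}}\leq\varepsilon_{n}.\label{eq:sparse}
\end{equation}
Write $J_{n}:=L_{i_{n}}$ and $R_{n}:=\|e_{J_{n}}\|$, and let $\Lambda_{n}$ be the length of the polygon $e_{0},\dots,e_{J_{n}}$. By Lemma \ref{lem:spine}(iii), the norm increases along each edge. Put $r_{j}:=(\|e_{j}\|^{2}-\|e_{j-1}\|^{2})^{1/2}$. Take new orthonormal vectors $f_{n,j}$, $n\geq1$, $1\leq j\leq J_{n}$, and define
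\[
a_{n}:=R_{n}^{-1}\sum_{j=1}^{J_{n}}r_{j}f_{n,j}.
\]
Let $b_{n}$ be $a_{n+1}$ or a new unit vector, according to the version required. We join $a_{n}$ to $b_{n}$ by a path with five parts.

\begin{enumerate}
\item[(a)] The segment from $a_{n}$ to $R_{n}a_{n}$, with label $1$.

\item[(b)] For $j=1,\dots,J_{n}$, an arc with label $j\bmod 3$. On it the $V$-component moves straight from $e_{j-1}$ to $e_{j}$, while the coefficient of $f_{n,j}$ decreases from $r_{j}$ to $0$ so that the norm stays equal to $R_{n}$. Since $\ip{e_{j}-e_{j-1}}{e_{j-1}}\geq0$, this is at most a quarter of a circle. We mark the end of the first arc.

\item[(c)] The segment from $e_{J_{n}}$ to $p_{i_{n}}$, with label $J_{n}\bmod 3$.

\item[(d)] The return path $(\cos s)p_{i_{n}}+(\sin s)\|p_{i_{n}}\|b_{n}+\zeta_{n}(s)$, $0\leq s\leq\pi/2$. Write $i:=i_{n+1}$. Cut $[0,\pi/2]$ into $3M$ equal intervals, labelled cyclically. Let $\zeta_{n}(0)=0$, and let $\dot{\zeta}_{n}=(2/\theta_{i})\nu_{i,c}$ on the intervals with label $c$. Then $\zeta_{n}(\pi/2)=0$. Choose $M$ so large that $\|\zeta_{n}\|\leq\varepsilon_{n}\min\{1/\Lambda_{n},\theta_{i}/4\}$.

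\item[(e)] The segment from $\|p_{i_{n}}\|b_{n}$ to $b_{n}$, with label $1$.
\end{enumerate}

List all the arcs in order, for $n=1,2,\dots$. They lie in $B(0,2)$. Observe that the $V$-component of a point with label $c$ on path $n^{\prime}$ is a convex combination of
\begin{equation}
0,\qquad p_{i_{n^{\prime}}},\qquad e_{l}\quad(l\equiv c\text{ or }l\equiv c-1),\label{eq:hull}
\end{equation}
to which a value of $\zeta_{n^{\prime}}$ may be added. We verify (\ref{eq:future}) on path $n$.

The segments (a), (c) and (e) have length at most $\varepsilon_{n}$ by (\ref{eq:sparse}). Together they contribute at most $12\varepsilon_{n}$ to $\sum\int\kappa_{r}$.

On the $j$th arc $\gamma$ of (b) we have $\ip{\dot{\gamma}}{\gamma}=0$. For a later point $y^{\prime}$ of that arc, the left-hand side of (\ref{eq:future}) is nonpositive. Points of later arcs are orthogonal to $f_{n,j}$, so only their $V$-components matter. By Lemma \ref{lem:spine} and (\ref{eq:base}), $e_{j}-e_{j-1}$ has a nonnegative inner product with every vector in (\ref{eq:hull}) when $c\equiv j$ and $n^{\prime}\geq n$. Also $\|\zeta_{n^{\prime}}\|\leq\varepsilon_{n}/\Lambda_{n}$. Hence all of (b) contributes at most $\varepsilon_{n}$.

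Now let $\gamma$ be the path (d), at a time $s$ with label $c$. We have $|\ip{\dot{\zeta}_{n}(s)}{\zeta_{n}(s^{\prime})}|\leq\varepsilon_{n}/2$ for all $s^{\prime}$. Therefore $\ip{\dot{\gamma}(s)}{\gamma(s)}\leq\varepsilon_{n}/2$, and $\ip{\dot{\gamma}(s)}{\gamma(s^{\prime})}\geq-\varepsilon_{n}/2$ for $s^{\prime}\geq s$. Every point $y^{\prime}$ after (d) satisfies $\ip{b_{n}}{y^{\prime}}\geq0$, so
\[
\ip{\dot{\gamma}(s)}{y^{\prime}}\geq\ip{v}{y^{\prime}},\qquad v:=-(\sin s)p_{i_{n}}+(2/\theta_{i})\nu_{i,c}.
\]
For $n^{\prime}>n$, the vector $v$ is orthogonal to the values of $\zeta_{n^{\prime}}$. Its inner product with a vector $e_{l}$ in (\ref{eq:hull}) with $1\leq l<L_{i-1}$ is at least $-1+1=0$, by (\ref{eq:tri}) and Lemma \ref{lem:spine}(ii). Its inner product with any other vector in (\ref{eq:hull}) is at least $-\varepsilon_{n}$, by (\ref{eq:sparse}) and Lemma \ref{lem:spine}(i),(ii). So (\ref{eq:future}) holds on (d) with the constant $2\varepsilon_{n}$.

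Altogether $\sum\int\kappa_{r}\leq17\sum\varepsilon_{n}<\varepsilon/2$. Apply Lemma \ref{lem:height} with $\varepsilon/2$. The marked points have $V$-component $e_{1}$, and $\ip{e_{1}}{u}=\|p_{1}\|>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Apply Lemma \ref{lem:exc} with $\varepsilon=1/200$ and $b_{n}=a_{n+1}$, and concatenate the walks. Lemma \ref{lem:shadow} gives four sets and an orbit within $1/10$ of this walk. Thus $\ip{x_{j}}{u}\leq1/10$ when the walk is at some $a_{n}$, and $\ip{x_{j}}{u}\geq3/20$ when it is at a marked point. Both occur infinitely often, so there is no weak limit. To obtain fit strings, cut the sequence of indices alternately at times of the two kinds, with at least one whole $W_{n}$ between consecutive cuts.
\end{proof}

\section{Failure of weak convergence with almost logarithmic strings\label{sect:log}}

\begin{theorem}
\label{thm:log}For every $\alpha>1$ there are finitely many bounded closed convex subsets of $\ell^{2}$, all containing $0$, and a sequence generated by Algorithm \ref{alg}, with $\Delta_{k}=1$ and $q_{k}=O((\log k)^{\alpha})$, which does not converge weakly.
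\end{theorem}

The walks $W_{n}$ are very long. We shall postpone each of them until a single string can hold it. For this we need walks of small defect that last for almost exponentially many short strings. They are built from the following objects. Write $|x|_{N}$ for the distance from $x$ to $N\mathbb{Z}$, and $\partial z_{j}:=z_{j}-z_{j-1}$.

\begin{definition}
An $(N,m,\sigma)$-\texttt{clock} consists of $N$-periodic sequences of points $z_{j}$ in a Euclidean space and of labels $c(j)$, with at most $m$ different labels, such that $\|\partial z_{j}\|\leq1$ and
\[
\ip{\partial z_{j}}{z_{l}-z_{j}}\geq\sigma|j-l|_{N}-1\quad\text{whenever }c(j)=c(l).
\]
\end{definition}

If $m\geq N$, then $z_{j}=0$ and $c(j)=j\bmod N$ form a \textit{trivial} clock for every $\sigma$. The next two lemmas show that a bounded number of labels is almost as good.

\begin{lemma}
\label{lem:recode}Let $Q,N,L,d,b$ be powers of two and let $0<\sigma\leq1$. Put $R:=Ld^{2}$ and $m:=4R$. Suppose that $1\leq b\leq\sigma Q/28$ and $RQ\leq N\leq RQb^{L-1}$. If there is a $(Q,2^{d},\sigma)$-clock, then there is an $(N,m,\sigma^{\prime})$-clock with
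\[
\sigma^{\prime}=(\sigma/4)^{2L+2}m^{-3}Q^{-2}.
\]
\end{lemma}

\begin{proof}
Let $(z,c)$ be the given clock, with its labels written as words of $d$ bits. We extend sequences of points to real arguments by linear interpolation. For $1\leq i\leq L$ put $\tau_{i}:=\min\{b^{i-1},N/(RQ)\}$, and run $L$ copies of the clock at these time scales:
\[
Z(t):=\big((\sigma/4)^{i/2}\tau_{i}\,z(t/\tau_{i})\big)_{i=1}^{L}.
\]
Then $Z$ has period $N/R$ and $\|\partial Z(t)\|\leq1$ for $t\in\mathbb{Z}$.

A \textit{channel} is a triple $(i,g,h)$ with $1\leq i\leq L$ and $1\leq g,h\leq d$. Its \textit{value} at time $t\in\mathbb{Z}$ is the pair formed by bits $g$ and $h$ of $c(\lceil t/\tau_{i}\rceil)$. The new labels are the pairs (channel, value) that occur. There are at most $m$ of them. Let $J(t)$ be the set of the $R$ new labels that occur at time $t$. For a new label $a$, let $\varphi_{a}(t)$ be the distance from $t$ to $\{t^{\prime}\mid a\in J(t^{\prime})\}$. The functions $\varphi_{a}$ are $1$-Lipschitz and have period $N/R$.

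Fix integers $t,t^{\prime}$ and put
\[
\delta:=\sum_{a\in J(t)}\varphi_{a}(t^{\prime}),\qquad D:=|t-t^{\prime}|_{N/R},\qquad s:=(\sigma/4)^{L+1}.
\]
We first prove that
\begin{equation}
\ip{\partial Z(t)}{Z(t^{\prime})-Z(t)}+Q\delta\geq2sD-2.\label{eq:nest}
\end{equation}
For given $i$, let $j:=\lceil t/\tau_{i}\rceil$, $D_{i}:=|t-t^{\prime}|_{\tau_{i}Q}$ and
\[
B_{i}:=\tau_{i}\ip{\partial z_{j}}{z(t^{\prime}/\tau_{i})-z(t/\tau_{i})}+2Q\delta.
\]
Always $B_{i}\geq-D_{i}+2Q\delta$. We claim that also $B_{i}\geq\sigma D_{i}-7\tau_{i}$. If $\delta\geq\tau_{i}/2$, this follows from $2Q\delta\geq\tau_{i}Q\geq2D_{i}$. Otherwise every label of $J(t)$ occurs at a time less than $\tau_{i}/2$ away from $t^{\prime}$. At these times $\lceil\cdot/\tau_{i}\rceil$ takes at most two values $l,l^{\prime}$, both within $2$ of $t^{\prime}/\tau_{i}$. If $c(j)$ differed from $c(l)$ in bit $g$ and from $c(l^{\prime})$ in bit $h$, the channel $(i,g,h)$ would give a contradiction. So we may assume that $c(j)=c(l)$. The clock inequality then gives $B_{i}/\tau_{i}\geq\sigma(D_{i}/\tau_{i}-3)-1-3$, which proves the claim.

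If $D_{i}\geq14\tau_{i}/\sigma$, the claim gives $B_{i}\geq\sigma D_{i}/2$. If $D_{i}<14\tau_{i}/\sigma$ and $i\geq2$, then $D_{i}\leq\tau_{i-1}Q/2$, and so $D_{i-1}=D_{i}$. Consequently
\[
B_{1}\geq\sigma D_{1}/2-7,\qquad B_{i}\geq\sigma D_{i}/2-2D_{i-1}\quad(i\geq2).
\]
Multiply these inequalities by $(\sigma/4)^{i}$ and add them. The right-hand sides telescope. Since $D_{L}=D$ and $\sum_{i}(\sigma/4)^{i}\leq1/3$, we obtain (\ref{eq:nest}).

Next put $\lambda^{2}:=s/(mQ^{2})$, $\theta:=\lambda^{2}Q$ and $U(t):=(\lambda Z(t),\theta\varphi(t))$, where $\varphi=(\varphi_{a})_{a}$. Then $\|\partial U(t)\|\leq1$. Since $\theta^{2}m=\lambda^{2}s$, inequality (\ref{eq:nest}) gives
\begin{equation}
\ip{\partial U(t)}{U(t^{\prime})-U(t)}+\theta\delta\geq\lambda^{2}sD-2.\label{eq:U}
\end{equation}
Order the channels. Give the index $j=R(t-1)+r$, $1\leq r\leq R$, the label $a(j)\in J(t)$ that belongs to the $r$th channel. In the coordinate space of $\varphi$, with $\mathbf{1}$ denoting indicator vectors, define
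\[
Y_{0}:=0,\qquad\partial Y_{j}:=R^{-1}\mathbf{1}_{J(t)}-\mathbf{1}_{\{a(j)\}}.
\]
Then $Y_{j}=0$ when $R$ divides $j$. Each $Y_{j}$ has at most $R$ nonzero entries, all in $[-1,1]$. The increments have Euclidean norm at most $1$ and $\ell^{1}$-norm at most $2$. Put $X_{j}:=U(j/R)+(0,Y_{j})$. This sequence is $N$-periodic, and $\|\partial X_{j}\|\leq2$.

Suppose that $a(j)=a(l)$, and let $t,t^{\prime}$ be the corresponding times. The two indices belong to the same channel, so $|j-l|_{N}=RD$. Moreover $\varphi_{a(j)}(t^{\prime})=0$, and $\varphi$ vanishes at time $t$ on all of $J(t)$. Hence $\ip{\partial Y_{j}}{\varphi(t^{\prime})-\varphi(t)}=\delta/R$. Replacing $U(j/R),U(l/R)$ by $U(t),U(t^{\prime})$ changes $\ip{\partial X_{j}}{X_{l}-X_{j}}$ by at most $4$, and omitting $Y_{l}-Y_{j}$ changes it by at most $6$. By (\ref{eq:U}),
\[
\ip{\partial X_{j}}{X_{l}-X_{j}}\geq\lambda^{2}sR^{-2}|j-l|_{N}-12=16\sigma^{\prime}|j-l|_{N}-12.
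\]
Thus the points $X_{j}/4$ and the labels $a(j)$ form the required clock.
\end{proof}

\begin{lemma}
\label{lem:clock}If $K\geq2^{10}$ is a power of two and $n\geq K^{3}$, then there is a $(2^{n},(128K)^{7},2^{-n/K})$-clock.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $K$ simultaneously. Put
\[
K^{\prime}:=128K,\quad p:=\lceil n/(8K)\rceil,\quad d:=(K^{\prime})^{3},\quad L:=32K,\quad b:=2^{\lceil p/2\rceil}.
\]
There is a $(2^{p},2^{d},2^{-p/K^{\prime}})$-clock. Indeed, if $p<d$ we take the trivial one. If $p\geq d$, the induction hypothesis applies to $p<n$ and $K^{\prime}$, and $(128K^{\prime})^{7}\leq2^{d}$.

Apply Lemma \ref{lem:recode} with $Q=2^{p}$ and $N=2^{n}$. Here $m=4Ld^{2}=(128K)^{7}$. Its hypotheses hold because $\lceil p/2\rceil\leq p-p/K^{\prime}-5$ and $\log_{2}m+p\leq n\leq(L-1)p/2$. Finally,
\begin{align*}
\log_{2}(1/\sigma^{\prime})&=(2L+2)(p/K^{\prime}+2)+3\log_{2}m+2p\\
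&\leq3p+132K+3\log_{2}m\leq n/K,
\end{align*}
since $n/K\geq K^{2}$ and $K\geq2^{10}$.
\end{proof}

From now on fix $K$ as in Lemma \ref{lem:clock}, and put $\eta:=1/K$ and $m_{0}:=4(128K)^{7}+1$. Implied constants may depend on $K$.

\begin{lemma}
\label{lem:delay}Let $a,b$ be orthonormal and let $N$ be a sufficiently large power of two. There is a finite walk in $B(0,2)$ from $a$ to $b$, lying in the span of $a,b$ and finitely many new vectors, with $m_{0}$ labels and total defect $O(N^{-\eta})$. It has at least $2^{N^{1-2\eta}/2}$ distinguished positions, called \texttt{checkpoints}, such that:

(i) the points at the checkpoints are orthogonal to $a$ and $b$;

(ii) the checkpoints cut the walk into portions of $O(N^{1+3\eta})$ steps;

(iii) every portion that ends at a checkpoint uses all $m_{0}$ labels.
\end{lemma}

\begin{proof}
Put $\sigma:=N^{-\eta}$, $M:=\lceil N^{3\eta}\rceil$, $T:=\lceil N^{1-2\eta}\rceil$, and $M_{k}:=2^{\min\{k-1,T-k\}}M$ for $1\leq k\leq T$. Take orthonormal vectors $f_{0}=a,f_{1},\dots,f_{T}=b$, the intermediate ones new. We shall rotate $f_{k-1}$ into $f_{k}$ in $M_{k}$ rounds.

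\textit{The rotations.} With $\delta:=1/(4M_{k})$, define a curve in $\mathbb{C}^{2}$ by
\[
\psi_{k}(s):=e^{2\pi\mathrm{i}\delta s}\big(\sqrt{1-\delta},\ \sqrt{\delta}\,e^{-2\pi\mathrm{i}s}\big).
\]
Direct calculation gives $\|\psi_{k}\|=1$, $\psi_{k}(s+1)=e^{2\pi\mathrm{i}\delta}\psi_{k}(s)$, $\ip{\dot{\psi}_{k}}{\psi_{k}}_{\mathbb{C}}=0$ and $\|\dot{\psi}_{k}\|^{2}=4\pi^{2}\delta(1-\delta)\leq10/M_{k}$. It follows that
\begin{equation}
|\ip{\dot{\psi}_{k}(s)}{\psi_{k}(s^{\prime})}_{\mathbb{C}}|\leq10|s-s^{\prime}|_{1}/M_{k}.\label{eq:berry}
\end{equation}
Enlarge the plane of $f_{k-1},f_{k}$ by two new dimensions. Identify the result isometrically with $\mathbb{C}^{2}$ so that $f_{k-1}=\psi_{k}(0)$ and $f_{k}=\mathrm{i}\psi_{k}(0)$. For indices of the same parity these spaces are mutually orthogonal.

There are four \textit{sweeps}, each specified by a parity and a sign. To apply one to a point $x$ in the span of the $f_{k}$, write $x=x_{\perp}+\sum_{h}\xi_{h}\psi_{h}(0)$. Here $h$ ranges over the indices of the given parity, $\xi_{h}\in\mathbb{C}$, and $x_{\perp}$ is orthogonal to their spaces. Then pass through the points
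\[
x_{j}:=x_{\perp}+\sum_{h}\xi_{h}\psi_{h}(\pm j/N),\qquad j=1,\dots,N.
\]
The sweep rotates the $h$th plane by the angle $\pm\pi/(2M_{h})$. Let $(z,c)$ be the clock of period $N$ from Lemma \ref{lem:clock}. The $j$th step of a sweep receives the label (parity, sign, $c(j)$).

A \textit{round} of \textit{turn} $k$ consists of the five sweeps
\[
(\text{odd},+),\ (\text{odd},-),\ (\text{even},+),\ (\text{even},-),\ (\text{parity of }k,+).
\]
The first four cancel. Turn $k$ consists of $M_{k}$ rounds and takes $f_{k-1}$ to $f_{k}$. During this turn $\xi_{h}=0$ unless $|h-k|\leq1$.

Put $\mu_{k}:=20/(M_{k}N^{2})$. Consider the $j$th step of a sweep in turn $k$, and the $l$th point $x_{l}^{\prime}$ of a sweep with the same parity and sign in turn $k^{\prime}$. By (\ref{eq:berry}) and the Cauchy--Schwarz inequality,
\begin{equation}
|\ip{\partial x_{j}}{x_{l}^{\prime}}|\leq\mu_{k}(|j-l|_{N}+1),\label{eq:sweep}
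\end{equation}
and the left-hand side is zero if $|k-k^{\prime}|>2$.

\textit{The clocks.} Translate the clock so that $z_{0}=0$, and hence $\|z_{j}\|\leq N$. Put $\rho^{2}:=3N^{2}/\sigma$ and $\hat{z}_{j}:=(z_{j},(\rho^{2}-\|z_{j}\|^{2})^{1/2})$. The added coordinate is a $\sqrt{\sigma/2}$-Lipschitz function of $z_{j}$, and $\|\hat{z}_{j}\|=\rho$. Therefore
\begin{equation}
\ip{\partial\hat{z}_{j}}{\hat{z}_{j}}=\tfrac{1}{2}\|\partial\hat{z}_{j}\|^{2}\leq1,\qquad\ip{\partial\hat{z}_{j}}{\hat{z}_{j}-\hat{z}_{l}}\leq1-\tfrac{\sigma}{2}|j-l|_{N}\label{eq:sph}
\end{equation}
when $c(j)=c(l)$. For each $h=1,\dots,T$, place a copy of $\hat{z}$ in a new space and multiply it by $\lambda_{h}:=(2\mu_{h}/\sigma)^{1/2}$. Copy $h$ is \textit{present} in the turns $k$ with $|k-h|\leq2$. This means that we add $\lambda_{h}\hat{z}_{j}$ to the $j$th point of every sweep in those turns. Before the first turn, between turns, and after the last turn, make one \textit{switching step} that adds or removes the appropriate vectors $\lambda_{h}\hat{z}_{0}$. All switching steps carry one further label. This defines a walk from $a$ to $b$.

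\textit{The defect.} Compare a sweep step in turn $k$ with $0$ or with an end-point of the same label. By (\ref{eq:sph}), each of the at most five copies present contributes at most $\lambda_{h}^{2}\leq4\lambda_{k}^{2}$. The rotations contribute at most $\mu_{k}(|j-l|_{N}+2)$, by (\ref{eq:sweep}), and at most $\mu_{k}$ unless the end-point lies in a turn $k^{\prime}$ with $|k-k^{\prime}|\leq2$. In that case copy $k$ is present at both points and contributes at most $\lambda_{k}^{2}-\mu_{k}|j-l|_{N}$. The terms containing $|j-l|_{N}$ cancel, so the defect is at most $21\lambda_{k}^{2}$. Turn $k$ has $5M_{k}N$ steps, and so contributes $O(1/(\sigma N))$.

Each copy is switched twice. Whatever point of the walk is used for comparison, each switch contributes at most $2\lambda_{h}^{2}\rho^{2}=240/(\sigma^{2}M_{h})$. Since $\sum1/M_{h}\leq4/M$, the total defect is
\[
O\big(T/(\sigma N)+1/(\sigma^{2}M)\big)=O(N^{-\eta}).
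\]
The same bound on $\lambda_{h}\rho$ shows that the walk lies in $B(0,2)$ for large $N$.

\textit{The checkpoints.} At the end of each round in turns $2,\dots,T-1$, insert steps of length zero carrying those of the $m_{0}$ labels that no sweep uses. Place a checkpoint after them. These steps have defect zero and do not affect the estimates above. There are at least $\max_{k}M_{k}\geq2^{T/2}$ checkpoints. Properties (i) and (iii) hold by construction, and (ii) holds because $M_{1}=M_{T}=M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Choose $K$ so that $(1+3\eta)/(1-2\eta)\leq\alpha$. Take the walks $W_{n}$ from Lemma \ref{lem:exc}, with $\varepsilon=1/400$ and with orthonormal vectors $a_{n},b_{n}$. For $r\geq1$, let $D_{r}$ be a walk from Lemma \ref{lem:delay} with $N=N_{r}:=2^{n_{0}+r}$. Take $n_{0}$ so large that the total defects of the $D_{r}$ sum to at most $1/400$. Choose $r_{1}<r_{2}<\cdots$ so that $W_{n}$ has at most $N_{r_{n}}$ steps.

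Concatenate $D_{1},D_{2},\dots$, inserting $W_{n}$ after $D_{r_{n}}$. Thus $D_{r_{n}}$ ends at $a_{n}$ and $D_{r_{n}+1}$ starts at $b_{n}$. All other initial and final points of the $D_{r}$ are new unit vectors, each shared only by consecutive walks. Use three disjoint sets of labels: one for the $W_{n}$, one for the $D_{r}$ with $r$ odd, and one for the $D_{r}$ with $r$ even. There are $m=2m_{0}+4$ labels in all. Just before each checkpoint, insert steps of length zero carrying the labels of the other two sets.

No defect increases in this process. Indeed, the additional end-points with which a step of $D_{r}$ must be compared are checkpoints of other walks, or points of some $D_{r^{\prime}}$ with $|r-r^{\prime}|\geq2$. They are orthogonal to $D_{r}$, so they give the same value as $y^{\prime}=0$. Similarly, the additional end-points for a step of $W_{n}$ are checkpoints, and these are orthogonal to $W_{n}$. Hence the total defect is at most $1/200$. Lemma \ref{lem:shadow} gives $m$ sets and an orbit within $1/10$ of the walk.

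Cut the sequence of labels into strings at the checkpoints. For each $n$, move the last cut in $D_{r_{n}}$ forward to the marked point of $W_{n}$. Every string still contains all $m$ labels. Use these strings, one per iteration, in Algorithm \ref{alg}. The checkpoints are orthogonal to $u$. So $\ip{x^{k}}{u}\leq1/10$ for infinitely many $k$, and $\ip{x^{k}}{u}\geq3/20$ for infinitely many $k$. There is no weak limit.

Finally, suppose that string number $k$ ends in $D_{r}$, or in a walk $W_{n}$ that directly follows $D_{r}$, where $r\geq2$. Its length is $O(N_{r}^{1+3\eta})$. The checkpoints of $D_{r-1}$ show that $k\geq2^{N_{r-1}^{1-2\eta}/2}$. Since $N_{r}=2N_{r-1}$, the length is $O((\log k)^{(1+3\eta)/(1-2\eta)})$.
\end{proof}

\section{Perturbation resilience of dynamic string-averaging with growing strings\label{sect:pert}}

Following \cite{cz13}, we call $\beta_{k}v^{k}$ \textit{bounded perturbations} if $\beta_{k}\geq0$, $\sum\beta_{k}<\infty$, and the sequence $\{v^{k}\}$ is bounded. The passage from exact to perturbed orbits below follows Butnariu, Reich and Zaslavski \cite{brz08}.

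\begin{theorem}
\label{thm:pert}Let $m\geq2$ and assume (\ref{eq:growth}). Let $(\Omega_{k},w_{k})\in\mathcal{M}(\Delta_{k},q_{k})$, and let $\beta_{k}v^{k}$ be bounded perturbations. Then every sequence satisfying
\[
x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k}+\beta_{k}v^{k})
\]
converges weakly to a point of $C$.
\end{theorem}

\begin{proof}
For each $n$, start at $x^{n}$ and apply the operators $P_{\Omega_{k},w_{k}}$, $k\geq n$, without perturbations. Condition (\ref{eq:growth}) is unaffected by a shift of the index. By Theorem \ref{thm:conv}, this orbit converges weakly to some $z^{n}\in C$. By nonexpansiveness, it stays within $\varepsilon_{n}:=\sum_{k\geq n}\beta_{k}\|v^{k}\|$ of the perturbed orbit. Hence the perturbed orbit is bounded, and each of its weak cluster points is within $\varepsilon_{n}$ of $z^{n}$. Since $\varepsilon_{n}\to0$, there is only one such point, and it belongs to $C$.
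\end{proof}

Theorems \ref{thm:conv}, \ref{thm:log} and \ref{thm:pert}, together with the trivial case $m=1$, give the threshold announced in the title.

\begin{corollary}
For $\alpha>0$ the following statements are equivalent.

(i) For every finite family of intersecting closed convex sets in a Hilbert space, Algorithm \ref{alg} converges weakly to a point of $C$ whenever $\inf_{k}\Delta_{k}>0$ and $q_{k}=O((\log k)^{\alpha})$.

(ii) Statement (i) holds also in the presence of arbitrary bounded perturbations.

(iii) $\alpha\leq1$.
\end{corollary}

We end with the scope of these results. With weights bounded away from zero, a rule for load balancing or superiorization may let the strings grow logarithmically, whatever the sets are, and keep weak convergence. No higher power of the logarithm is safe for all finite families. For a fixed number $m$ of sets we have not determined the critical exponent. Our proofs place it between $m/(m-1)$ and $1+O(m^{-1/7})$ for large $m$, and they give no growth rate for the strings in the example with four sets. We also make no claim that the dependence on $\Delta_{k}$ in (\ref{eq:growth}) is optimal.

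\end{document}
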